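# Optimal Rates for Recovering Clusters of Count Processes from Pooled Events under Matérn Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mixture of $G$ Poisson processes with logistic Gaussian process intensities is studied when the events are pooled, so that it is unknown which events belong to the same process. The covariance is a known Matérn function of half-integer smoothness $\nu$, the scaling factors are bounded, the mixing proportions are drawn from a density, and probabilities include the draw from the prior. The $G$ weighted intensities at a given time can still be estimated, up to their order, and the optimal rate is
$$A^{-\nu/(2\nu+1)^{1+\lceil\log_2G\rceil}},$$
where $A$ is the expected number of events. The exponent therefore changes only when $G$ passes a power of two. The lower bound applies to every estimator, and it persists for unpooled data if processes with two or more events are sufficiently rare. For $\nu\ge3/2$, the whole curves are recovered in $L^1$ with the same exponent.

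**Keywords** Count process · Gaussian Cox process · Mixture models · Identifiability · Lower bounds · Coupling

## 1 Introduction

Finite mixtures with nonparametric components are usually identified by observing groups of draws that share a component. Groups of size $2G-1$ suffice for $G$ arbitrary components, triples suffice for linearly independent components, and pairs suffice for jointly irreducible ones (Allman et al. 2009; Vandermeulen and Scott 2019). Estimation from such data was studied by Ritchie et al. (2020) and Wei and Nguyen (2022). Results for ungrouped univariate observations impose structure such as symmetry (Hunter et al. 2007) or separation (Aragam et al. 2020). Even two separated components can require a superpolynomial sample size (Aragam and Tai 2023).

Count processes provide natural groups, since the events of one process share its cluster. Ng and Murphy (2021) clustered such data using a mixture of Poisson processes with logistic Gaussian process intensities and individual scaling factors. They gave identifiability and consistency results for a fixed partition of the time interval. These results rely on processes having several events. That information disappears if the identifiers are removed, or if the scaling factors are so small that no process has two events.

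In this paper, we determine how much of the mixture can be recovered without it. We use the undiscretized model of Ng and Murphy (2021), with a half-integer Matérn covariance in place of their squared-exponential covariance. The components overlap everywhere, and their sum can be split into equally smooth functions in infinitely many ways. Nevertheless, components drawn from the prior can be estimated at a polynomial rate. Our main result is a lower bound showing that this rate is exact for every $G$ and every half-integer $\nu$. Four clusters have the same rate as three, and eight have the same rate as five.

The use of quadratic variation to learn a hidden state comes from nonlinear filtering (Fleming and Pardoux 1989; Crisan et al. 2009). The closest rates occur in volatility estimation. Our exponent $1/8$ for $G=2$ and $\nu=1/2$ is the one for spot volatility under additive noise (Munk and Schmidt-Hieber 2010; Hoffmann et al. 2012). Taking quadratic variations a second time corresponds to estimating the volatility of volatility (Hoffmann 2002; Li et al. 2022). We need an arbitrary number of such steps, together with a proof that no estimator can avoid any of them. Our estimator iterates the pre-averaging idea of Jacod et al. (2009). Our lower bound uses couplings with a feedback drift, a device from the ergodic theory of stochastic equations (Hairer et al. 2011), on several time scales at once.

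Section 2 collects background facts. Section 3 describes the model, the estimator and the results, and Section 4 gives examples. Limitations are discussed in Section 5, and the proofs are in the appendices.

## 2 Preliminaries

### 2.1 Poisson Process

Write $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is subadditive over products, and the total variation distance is at most $\mathsf H$. For Poisson process laws $P$ and $\tilde P$ with positive continuous intensities $\mu$ and $\tilde\mu$ on $[0,1]$,
$$\mathsf H^2(P,\tilde P)\le\int(\sqrt{\tilde\mu}-\sqrt\mu)^2,\qquad \int\Big(\frac{d\tilde P}{dP}\Big)^2dP=\exp\int\frac{(\tilde\mu-\mu)^2}{\mu}.\tag{1}$$

### 2.2 Gaussian Process

Let $q\ge0$ be an integer and $\nu=q+1/2$. The Matérn process of smoothness $\nu$ is the centered Gaussian process with covariance
$$\operatorname{Cov}(f(s),f(s'))=\frac{\sigma^2}{2\pi}\int_{\mathbb R}\frac{e^{i\omega(s-s')}}{(l^{-2}+\omega^2)^{q+1}}\,d\omega,\qquad \sigma,l>0.\tag{2}$$
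It is the stationary solution of $(d/dt+1/l)^{q+1}f=\sigma\dot W$ (Hartikainen and Särkkä 2010).

We compare it with integrated Brownian motion. Let $W$ be a standard Brownian motion in $\mathbb R^G$, and let $X=(X_1,\dots,X_G)$ solve
$$dX^{(q)}=\sigma\,dW.\tag{3}$$
The state is $\mathbf X=(X,X',\dots,X^{(q)})$, and $\mathbf X(0)$ is standard normal and independent of $W$. By Girsanov's theorem, each $X_g$ and the Matérn process have equivalent laws on $[0,1]$.

Suppose that $\tilde X$ has the same initial state and satisfies $d\tilde X^{(q)}=\sigma(d\tilde W+u\,dt)$, where $\tilde W$ is a Brownian motion and $u$ is bounded and progressively measurable. Girsanov's theorem and Pinsker's inequality give
$$\mathrm{TV}(\text{law of }\tilde X,\ \text{law of }X)\le\frac12\Big(\mathbb E\int_0^1|u|^2\Big)^{1/2}.\tag{4}$$

### 2.3 Power Sums

Put $P_k(t)=\sum_ge^{kX_g(t)}$. By Itô's formula,
$$dP_k^{(q)}=\beta_k(\mathbf X)\,dt+\sigma k\sum_ge^{kX_g}\,dW_g,\tag{5}$$
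where $\beta_k$ is a polynomial in the entries of $\mathbf X$ and the $e^{X_g}$. Consequently,
$$d\langle P_k^{(q)},P_{k'}^{(q)}\rangle=\sigma^2kk'P_{k+k'}\,dt.\tag{6}$$
Newton's identities express the $k$th elementary symmetric function of a collection of numbers as a polynomial in its first $k$ power sums. Hence the first $G$ power sums of $G$ numbers determine them up to order.

## 3 Model and Methodology

### 3.1 Pooled Mixture of Poisson Processes

Let $f_1,\dots,f_G$ be independent processes with covariance (2), and define
$$\lambda_g(t)=\frac{\exp f_g(t)}{\int_0^1\exp f_g(s)\,ds},\qquad t\in[0,1].$$
The mixing proportions $\tau_g$ are positive. They may be fixed, or random and independent of the $f_g$. Given these parameters, process $i\le N$ independently receives label $z_i=g$ with probability $\tau_g$, and is then Poisson with intensity $\alpha_i\lambda_{z_i}$.

The *unpooled data* are the $N$ processes. The *pooled data* are their superposition $\mathcal N$. The labels are never observed. We set
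$$A=\sum_i\alpha_i,\qquad A_2=\sum_i\alpha_i^2.$$
Limits are taken along any sequence of designs with $A\to\infty$ and $\max_i\alpha_i\le\bar\alpha$. The quantities $G,\nu,\sigma,l,\bar\alpha$ are fixed, and $A,\nu,\sigma$ are known. All probabilities include the draw of the parameters.

The targets are the weighted intensities and their power sums,
$$y_g=\tau_g\lambda_g,\qquad p_k=\sum_gy_g^k.$$
Given the parameters, $\mathcal N$ has mean intensity $Ap_1$. We write $\mathbf y(t)$ for the values $y_1(t),\dots,y_G(t)$ in increasing order. The time scales and rates are
$$\delta_j=A^{-1/(2\nu+1)^j}\quad(j\ge0),\qquad r_k=A^{-\nu/(2\nu+1)^{1+\lceil\log_2k\rceil}}.\tag{7}$$
Thus $\delta_{j+1}^{2\nu+1}=\delta_j$, and $r_k=\delta_{J+1}^\nu$ for $J=\lceil\log_2k\rceil$.

### 3.2 Identifiability

Replacing $(y_1,y_2)$ by $(y_1+\varepsilon y_2,(1-\varepsilon)y_2)$ leaves $p_1$ unchanged, so pooled data do not identify the mixture over a Hölder class. The prior removes this ambiguity.

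**Proposition 3.1** *There is a measurable function of $p_1$ that almost surely equals $(\mathbf y(t))_{t\in[0,1]}$. If $\nu\ge3/2$, there is also one that almost surely equals the unordered collection of pairs $(\tau_g,\lambda_g)$.*

The proof is in Appendix A and rests on (6). Starting from $p_1$, one round of covariations yields $p_2$. A second yields $p_3$ and $p_4$, and $j$ rounds yield all power sums up to $p_{2^j}$.

### 3.3 Estimation

The estimator carries out these rounds on successively coarser grids. Put
$$M_j=\lceil\delta_{j+1}/\delta_j\rceil,\qquad d_0=1/A,\qquad d_{j+1}=2(q+2)M_jd_j.$$
For fixed $j$, we have $d_j\asymp\delta_j$ and $M_j\asymp d_{j+1}^{-2\nu}$. A *cell of level $j$* is an interval of length $d_j$.

For $M=M_j$, a sequence $x=(x_i)_{0\le i<2(q+2)M}$ and $e\in\{0,1\}$, define
$$U^e(x)=M^{-1/2}\sum_{i=0}^{M-1}\sum_{r=0}^{q+1}(-1)^{q+1-r}\binom{q+1}{r}x_{2i+e+2Mr}.\tag{8}$$
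Note that $U^0$ uses only even indices and $U^1$ only odd ones. Let $\gamma_j$ be the covariance of $U^0(x)$ and $U^1(x)$ when $x_i=X_1(id_j)$. This is a known number.

We define statistics $Z_k(I)$ for cells $I$ of level $j$ and $k\le2^j$. At every level,
$$Z_1(I)=\frac{\mathcal N(I)}{A|I|}.$$
A cell $I$ of level $j+1$ is divided into consecutive cells $I_0,I_1,\dots$ of level $j$. For $k,k'\le2^j$ with $k'-k\in\{0,1\}$, set
$$Z_{k+k'}(I)=\frac{U^0\big((Z_k(I_i))_i\big)\,U^1\big((Z_{k'}(I_i))_i\big)}{kk'\gamma_j}.\tag{9}$$

For $t\le1/2$, take $J=\lceil\log_2k\rceil$ and $I_i=[t+id_J,t+(i+1)d_J)$, and define
$$\hat p_k(t)=\frac1{M_J}\sum_{i=1}^{M_J}\sum_{r=1}^{q+1}(-1)^{r+1}\binom{q+1}{r}Z_k(I_{ri}).\tag{10}$$
For $t>1/2$, we use the same construction with time reversed. We set $\hat p_k=0$ if $A$ is too small for the construction to be defined.

Let $\hat e_k$ be obtained from $\hat p_1(t),\dots,\hat p_k(t)$ by Newton's identities. Let $\hat G$ be the least $k\ge1$ with $|\hat e_{k+1}|\le1/\log A$, or $1$ if there is none. Finally, let $\hat{\mathbf y}(t)$ consist of the ordered real parts of the roots of
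$$z^{\hat G}-\hat e_1z^{\hat G-1}+\dots+(-1)^{\hat G}\hat e_{\hat G}.$$

**Proposition 3.2** *For each fixed $t\in[0,1]$ and $k\ge1$, the estimators based on the pooled data satisfy*
$$\hat p_k(t)-p_k(t)=O_P(r_k),\qquad \mathbb P(\hat G=G)\to1,\qquad |\hat{\mathbf y}(t)-\mathbf y(t)|=O_P(r_G).$$

The proof is given in Appendix B.

### 3.4 Lower Bound

Each round divides the exponent by $2\nu+1$. The next result shows that none of these losses can be avoided.

**Proposition 3.3** *Suppose that $G\ge2$ and that $\tau$ has a density on the simplex. Fix $t\in(0,1)$ and $k\le G$, and let $c_A\to0$. Any estimators $\check p_k$ and $\check{\mathbf y}$ based on the pooled data satisfy*
$$\mathbb P\big(|\check p_k-p_k(t)|\le c_Ar_k\big)\to0,\qquad \mathbb P\big(|\check{\mathbf y}-\mathbf y(t)|\le c_Ar_G\big)\to0,$$
*even if they use $G$, the scaling factors and the prior. The same holds for estimators based on the unpooled data, provided that*
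$$A_2=O\big(A^{1/(2\nu+1)^J}\big),\tag{11}$$
*where $J=\lceil\log_2k\rceil$ for the first statement and $J=\lceil\log_2G\rceil$ for the second.*

The proof, in Appendix C, constructs a second mixture whose law is close to the prior. Its $k$th power sum is displaced by a small multiple of $r_k$. This changes the diffusion coefficients of the lower power sums, which are held near their original paths by feedback. Each level is controlled on a faster time scale than the one above it, and the disturbance that reaches $p_1$ is too small to detect.

### 3.5 Recovery of the Intensity Functions

For differentiable paths, the estimated values can be joined into curves. We use the loss
$$\rho(\hat y,y)=\min_\pi\sum_g\int_0^1|\hat y_g-y_{\pi(g)}|,$$
where $\pi$ ranges over permutations.

**Proposition 3.4** *Let $\nu\ge3/2$. There is an estimator based on the pooled data, not using $G$, such that $\rho(\hat y,y)=O_P(r_GA^\varepsilon)$ for every $\varepsilon>0$. If $G\ge2$ and $\tau$ has a density, then every estimator $\check y$ based on the pooled data satisfies $\mathbb P(\rho(\check y,y)\le c_Ar_G)\to0$ whenever $c_A\to0$.*

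The proof is in Appendix D. The upper bound passes to $\hat\tau_g=\int\hat y_g$ and, in $L^1$, to $\hat\lambda_g=\hat y_g/\hat\tau_g$.

## 4 Examples

### 4.1 Number of Clusters

Table 1 lists the optimal exponents. For $G\ge2$, a smoother prior gives a slower rate, although it makes $p_1$ easier to estimate. The information that separates the clusters lies in the roughness of $p_1$.

**Table 1** The exponent $c$ in the optimal rate $A^{-c}$

| $G$ | $\nu=1/2$ | $\nu=3/2$ | $\nu=5/2$ |
|---|---|---|---|
| 2 | 1/8 | 3/32 | 5/72 |
| 3–4 | 1/16 | 3/128 | 5/432 |
| 5–8 | 1/32 | 3/512 | 5/2592 |
| 9–16 | 1/64 | 3/2048 | 5/15552 |

### 4.2 Sparse Count Processes

Take $G=2$, $\nu=1/2$, $\alpha_i=N^{-1/3}$ and uniformly distributed $\tau$. Then $A=N^{2/3}$ and $A_2=N^{1/3}$, so (11) holds. About $N^{1/3}/2$ processes have two events. Even so, the optimal rate for $\mathbf y(t)$ from the unpooled data is $N^{-1/12}$, and it is attained after discarding the identifiers.

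## 5 Discussion

Under a half-integer Matérn prior, consistent estimation in the mixture of Poisson processes does not require repeated events from any process. The cost of doing without them is given by (7). The exponents are small, so the lower bound also indicates how much depends on retaining the identifiers in practice.

The results are averages over the prior, and the constants depend on $G$. The pointwise rates are exact up to constants, whereas the upper bound for whole curves carries an arbitrarily small power of $A$. The proofs use the Markov representation of the prior. They do not cover other values of $\nu$, the squared-exponential covariance, or a fixed number of sub-intervals. We have also not determined the optimal rate for unpooled data when (11) fails.

## Appendix A: Changes of Measure and Identifiability

A sequence of laws is *contiguous* to a reference sequence if events whose reference probabilities tend to zero also have probabilities tending to zero under it. Both $O_P$ bounds and the conclusions of Proposition 3.3 pass from a reference sequence to a contiguous one. In particular, they survive replacing the prior by a fixed prior that is absolutely continuous with respect to it.

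**Lemma A.1**

(a) *The joint law of $(y,\mathcal N)$ is contiguous to the law under which, given $y$, $\mathcal N$ is Poisson with intensity $Ap_1$.*

(b) *On $[0,2/3]$, the law of $(\log y_g)_g$ is absolutely continuous with respect to that of $X$.*

(c) *If $\tau$ has a density, the law of $y$ on $[0,1]$ is absolutely continuous with respect to that of $(e^{X_g}/\Lambda)_g$, where $\Lambda=\int_0^1P_1$.*

*Proof.* (a) Given the parameters and labels, $\mathcal N$ is Poisson with intensity $A\sum_gw_g\lambda_g$, where $w_g=A^{-1}\sum_{i:z_i=g}\alpha_i$. By (1) and the Cauchy–Schwarz inequality, its likelihood ratio against intensity $Ap_1$ has conditional second moment at most $e^\chi$, where
$$\chi=A\sum_g\frac{(w_g-\tau_g)^2}{\tau_g},\qquad \mathbb E\chi=\frac{(G-1)A_2}{A}\le G\bar\alpha.$$
An event of reference probability $\varepsilon$ therefore has probability at most $G\bar\alpha/x+e^{x/2}\sqrt\varepsilon$, for every $x>0$.

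(b) Condition on $\tau$. Take a nonzero smooth function $b\ge0$ supported in $(2/3,1)$, and independent standard normal variables $\xi_g$. By Section 2.2 and the Cameron–Martin theorem, we may replace $f_g$ by $X_g+\xi_gb$, which has an equivalent law. On $[0,2/3]$ we then have $\log y_g=X_g+c_g$, where
$$c_g=\log\tau_g-\log\int_0^1e^{X_g+\xi_gb}.$$
The derivative of $c_g$ in $\xi_g$ is negative, so $(c_g)_g$ has a density given $X$. Constant shifts preserve the null sets of the law of $X$, and Fubini's theorem gives the claim.

(c) We may take $f_g=X_g$. Then $(\lambda_g)_g$ is a function of $X-X(0)$, which is independent of $X(0)$. Given $X-X(0)$, the vector $(\Lambda^{-1}\int e^{X_g})_g$ has a logistic normal density, which is positive on the open simplex. Its conditional law therefore dominates the law of $\tau$. Using this vector as mixing proportions gives $y_g=e^{X_g}/\Lambda$. ∎

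The model is invariant under $t\mapsto1-t$, so conclusions drawn from (b) also hold on $[1/3,1]$.

**Lemma A.2** *If $q\ge1$, then almost surely the curves $y_g$ meet at finitely many times, all in $(0,1)$, no three meet at a point, and curves that meet have different slopes there.*

*Proof.* By Lemma A.1(b), it suffices to consider $X$. Bulinskaya's lemma (Azaïs and Wschebor 2009, Chapter 1) states that a $C^1$ process on a compact interval with uniformly bounded marginal densities almost surely has no zero at which its derivative vanishes. It applies to each difference $X_g-X_{g'}$. The zeros are then isolated, and a fixed time is almost surely not a zero.

Now let $V=(X_g-X_{g'},X_g-X_{g''})$ for three distinct indices. If $|V'|\le K$ and $V$ has a zero, then $|V(i/n)|\le K/n$ for some $0\le i\le n$. The bivariate densities are bounded, so this has probability $O(1/n)$. Let $n\to\infty$ and then $K\to\infty$. ∎

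*Proof of Proposition 3.1.* Quadratic covariations are almost sure limits along a suitable deterministic sequence of partitions. By (6), Lemma A.1(b) and time reversal, $p_{k+1}$ is almost surely a measurable function of $(p_1,p_k)$. Induction and Newton's identities give the first claim.

Let $q\ge1$, and consider any $G$ continuously differentiable curves with ordered values $\mathbf y(t)$. Between meeting times, each follows a single $y_g$. By Lemma A.2, it cannot switch at a meeting time without a jump in value or slope. The curves $y_g$ are therefore determined, and $\tau_g=\int y_g$. ∎

## Appendix B: Proof of Proposition 3.2

Let $t\le1/2$. For large $A$, the estimator (10) uses only events in $[0,2/3]$. By Lemma A.1(a) and (b), we may assume that $y_g=e^{X_g}$ and that $\mathcal N$ is Poisson with intensity $AP_1$ given $X$.

Let $\mathbb E_s$ denote expectation given $\mathbf X(0)$ and the histories of $W$ and $\mathcal N$ up to time $s$. The process $W$ remains a Brownian motion in this filtration. We write $V=O_*(a)$ if $\|V\|_{L^m}\le C_ma$ for every finite $m$. The constants may depend on the level, but not on $A$, on the position of a cell, or on the test variable $\Phi$ below. By Hölder's inequality, such bounds can be multiplied.

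**Finite differences.** Let $\nabla_HF(s)=F(s+H)-F(s)$, and let $B$ be the convolution of $q+1$ copies of the indicator of $[0,1]$. Then $0\le B\le1$, and integration by parts gives
$$\nabla_H^{q+1}F(s')=H^q\int B\Big(\frac{u-s'}H\Big)\,dF^{(q)}(u).\tag{12}$$
In (5), we have $\beta_k=O_*(1)$ and $e^{kX_g(u)}-e^{kX_g(s)}=O_*(|u-s|^{1/2})$. For $s\le s'\le s+H$, the Burkholder–Davis–Gundy inequality therefore gives
$$\nabla_H^{q+1}P_k(s')=k\sum_ge^{kX_g(s)}\nabla_H^{q+1}X_g(s')+O_*(H^{q+1})=O_*(H^\nu).\tag{13}$$

**Lemma B.1** *Let $I=[s,s+d_j)$ and $k\le2^j$. Then $Z_k(I)=O_*(1)$. Moreover, for every $\Phi=c+\int_I\phi\cdot dW$ with deterministic $c$ and $\phi$,*
$$\mathbb E_s\big[(Z_k(I)-P_k(s))\Phi\big]=O_*\big(d_j^{1/2}\|\Phi\|_{L^2}\big).\tag{14}$$

*Proof.* For $k=1$, the moment bound follows from $Ad_j\ge1$. Given $X$ and the earlier events, the mean of $Z_1(I)$ is $|I|^{-1}\int_IP_1=P_1(s)+O_*(d_j^{1/2})$. This proves (14) for $k=1$ at every level.

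Assume the lemma at level $j$, and consider (9). Write
$$d=d_j,\quad M=M_j,\quad n=2(q+2)M,\quad H=2Md,\quad s_i=s+id.$$
Then $H\asymp d_{j+1}$ and $n^{-1/2}\asymp H^\nu\le H^{1/2}$. The weights $w_i^e$ of $U^e$ are $O(n^{-1/2})$.

Put $\epsilon_{k,i}=Z_k(I_i)-\mathbb E_{s_i}Z_k(I_i)$. These are martingale differences of size $O_*(1)$. For any Wiener integral $\Phi_i$ over $I_i$, the induction hypothesis gives
$$Z_k(I_i)=P_k(s_i)+\epsilon_{k,i}+O_*(d^{1/2}),\qquad \mathbb E_{s_i}[\epsilon_{k,i}\Phi_i]=O_*(d^{1/2}\|\Phi_i\|_{L^2}).\tag{15}$$
Since $(nd)^{1/2}\asymp M^{1/2}H^{q+1}\asymp H^{1/2}$, (13) and (15) yield
$$U^e\big((Z_k(I_i))_i\big)=S_k^e+V_k^e+O_*(H^{1/2}),$$
where
$$S_k^e=k\sum_ge^{kX_g(s)}\xi_g^e,\qquad \xi_g^e=U^e\big((X_g(s_i))_i\big),\qquad V_k^e=\sum_iw_i^e\epsilon_{k,i}.$$

By (12), $\xi_g^e$ is the integral over $I$, against $W_g$, of the function
$$u\mapsto\sigma H^qM^{-1/2}\sum_{i<M}B\big((u-s_{2i+e})/H\big),$$
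which is $O(H^{-1/2})$. Convergence of Riemann sums gives
$$\frac{\gamma_j}{\sigma^2MH^{2\nu}}\to\int(B*1_{[0,1]})^2>0,$$
so $\gamma_j\asymp1$. By Burkholder's inequality, $V_k^e$ and its partial sums are $O_*(1)$. Hence $Z_{k+k'}(I)=O_*(1)$.

To prove (14), take $\|\Phi\|_{L^2}=1$ and split $\Phi=c+\sum_i\Phi_i$ over the cells $I_i$. The numbers $b_i=\|\Phi_i\|_{L^2}$ satisfy $\sum_ib_i\le\sqrt n$. A subscript $<i$ denotes a sum over earlier cells, with $c$ included in $\Phi_{<i}$. There are three kinds of terms in the product (9).

*Signal with signal.* The Wiener integrals over $I$ are jointly Gaussian and independent of the past, and their third moments vanish. Thus
$$\mathbb E_s[S_k^0S_{k'}^1\Phi]=c\,kk'\gamma_jP_{k+k'}(s)=kk'\gamma_j\,\mathbb E_s[P_{k+k'}(s)\Phi].$$

*Signal with noise.* Let $\xi=\sum_i\xi_i$ be one of the $\xi_g^e$, split over the cells, so that $\|\xi_i\|_{L^2}=O(n^{-1/2})$. Let $\epsilon_i$ be $\epsilon_{k,i}$ or $\epsilon_{k',i}$. The variable $\mathbb E_{s_{i+1}}[\xi\Phi]$ equals $(\xi_{<i}+\xi_i)(\Phi_{<i}+\Phi_i)$ plus a constant. By (15),
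$$\begin{aligned}\mathbb E_s[\epsilon_i\xi\Phi]&=\mathbb E_s\big[\xi_{<i}\mathbb E_{s_i}(\epsilon_i\Phi_i)+\Phi_{<i}\mathbb E_{s_i}(\epsilon_i\xi_i)+\epsilon_i\xi_i\Phi_i\big]\\&=O_*\big(d^{1/2}b_i+d^{1/2}n^{-1/2}+n^{-1/2}b_i\big).\end{aligned}$$
Summing with weights $O(n^{-1/2})$ gives $O_*(d^{1/2}+n^{-1/2})=O_*(H^{1/2})$.

*Noise with noise.* The sums $V_k^0$ and $V_{k'}^1$ use disjoint cells. Their product is therefore a sum of terms $w_i\epsilon_iV_{<i}$, where $V_{<i}$ is a partial sum of the other factor. By (15),
$$\mathbb E_s[\epsilon_iV_{<i}\Phi]=\mathbb E_s[V_{<i}\mathbb E_{s_i}(\epsilon_i\Phi_i)]=O_*(d^{1/2}b_i).$$
The weighted sum is $O_*(d^{1/2})$. This completes the induction. ∎

By the lemma, the first expansion in (15) holds for the cells in (10). Also,
$$\sum_{r=1}^{q+1}(-1)^{r+1}\binom{q+1}rP_k(t+rH)=P_k(t)+(-1)^q\nabla_H^{q+1}P_k(t).$$
There are $O(M_J)$ cells in (10), each with weight $O(1/M_J)$. By (13) and Burkholder's inequality,
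$$\hat p_k(t)-P_k(t)=O_*\big((M_Jd_J)^\nu+M_J^{-1/2}+d_J^{1/2}\big)=O_*(r_k),\tag{16}$$
uniformly in $t\le1/2$.

The elementary symmetric functions of $\mathbf y(t)$ are positive up to order $G$, and the one of order $G+1$ is zero. Each is estimated at a polynomial rate, so $\mathbb P(\hat G=G)\to1$. The entries of $\mathbf y(t)$ are almost surely distinct, and simple roots are locally Lipschitz functions of the coefficients. Since $r_k\le r_G$ for $k\le G$, the last claim follows. ∎

## Appendix C: Proof of Proposition 3.3

Denote the index in the proposition by $k_*$, and put
$$J=\lceil\log_2k_*\rceil,\qquad h=\delta_{J+1},\qquad s_0=t-h,\qquad s_1=t+\sqrt h.$$
Then $r_{k_*}=h^\nu$. By Lemma A.1(c), we may assume that $y_g=e^{X_g}/\Lambda$. In the pooled case, Lemma A.1(a) lets us also assume that the data are Poisson with intensity $Ap_1$. In either case, let $Q_X$ be the law of the data given $X$.

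**Step 1: Triangular coordinates.** Define
$$\Psi(x)=\Big(\sum_ge^{kx_g}\Big)_{k\le G},\qquad \Gamma(x)=\sigma D\Psi(x)=(\sigma ke^{kx_g})_{k,g}.$$
Call a region where the coordinates of $x$ have a fixed strict order a *chamber*. By Newton's identities and the Vandermonde determinant, $\Psi$ is a diffeomorphism from each chamber onto its image.

Write $\Gamma=LO$, where $L$ is the lower triangular Cholesky factor of $\Gamma\Gamma^T$ and $O$ is orthogonal. Both are smooth on a chamber. The $k$th row $L_k$ is a smooth function of the leading $k\times k$ block of $\Gamma\Gamma^T$, and this block involves only power sums of order at most $2k$. Hence, on a compact subset of a chamber,
$$|L_k(\tilde x)-L_k(x)|\le C\sum_{k'\le\min(2k,G)}|\Psi_{k'}(\tilde x)-\Psi_{k'}(x)|.\tag{17}$$
For $2k>G$, this follows instead from the Lipschitz continuity of $\Psi^{-1}$ on compact sets.

**Step 2: The coupling.** Fix $\varepsilon>0$. Choose $K\ge1$ such that, for all large $A$, the event
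$$\Omega_0=\Big\{\sup_s|\mathbf X(s)|\le K,\ \min_{g\ne g'}|X_g(s_0)-X_{g'}(s_0)|\ge1/K\Big\}$$
has probability at least $1-\varepsilon$. Fix an amplitude $a\in(0,1]$. Constants $C$ may depend on $K$, but not on $a$ or $A$.

Take a smooth function $b$ supported in $[-1,1]$ with $b(0)=1$. The intended displacements of the power sums are
$$\psi_{k_*}(s)=ah^\nu b((s-t)/h),\qquad \psi_k=0\quad(k\ne k_*).$$
Give each $k\le G$ the level $j(k)=\min(\lceil\log_2k\rceil,J)$ and the time scale $\theta_k=\delta_{j(k)+1}\le h$.

We construct a process $\tilde X$ that equals $X$ until $s_0$. Write $\Delta=\Psi(\tilde X)-\Psi(X)$ and $D_k=\Delta_k-\psi_k$. From $s_0$ until a stopping time $\zeta$, let
$$d\tilde X^{(q)}=\sigma\,O(\tilde X)^TO(X)\,dW+\sigma u\,ds,\tag{18}$$
where, with $\beta=(\beta_k)_{k\le G}$,
$$u=\Gamma(\tilde X)^{-1}\big\{v+\beta(\mathbf X)-\beta(\tilde{\mathbf X})\big\},\qquad v_k=\psi_k^{(q+1)}-\sum_{r=0}^q\binom{q+1}r\theta_k^{-(q+1-r)}D_k^{(r)}.$$
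After $\zeta$, let $d\tilde X^{(q)}=\sigma\,dW$. We set $u=0$ outside $[s_0,\zeta)$.

The time $\zeta$ is defined as follows. If $|\mathbf X(s_0)|>K$, or two coordinates of $X(s_0)$ are less than $1/K$ apart, put $\zeta=s_0$. Otherwise, $\zeta$ is the earlier of $s_1$ and the first time after $s_0$ at which $\mathbf X$ or $\tilde{\mathbf X}$ is at distance $1/(4K)$ from $\mathbf X(s_0)$.

Between $s_0$ and $\zeta$, both states are bounded, and $X$ and $\tilde X$ lie in a compact subset of one chamber that depends only on $K$. The coefficients in (18) are smooth functions of $(s,\mathbf X,\tilde{\mathbf X})$ there. Hence a strong solution exists, and $u$ is bounded for each $A$. The matrix $O(\tilde X)^TO(X)$ is orthogonal, so by Lévy's characterization $\tilde X$ has the form required in (4).

By (5), for $s_0\le s\le\zeta$,
$$d\Delta_k^{(q)}=v_k\,ds+\eta_k\,dW,\qquad \eta_k=\{L_k(\tilde X)-L_k(X)\}O(X).$$
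Equivalently, $(d/ds+1/\theta_k)^{q+1}D_k=\eta_k\dot W$, with zero initial state. Writing $R(x)=x^qe^{-x}/q!$, we obtain
$$D_k^{(r)}(s)=\theta_k^{q-r}\int_{s_0}^sR^{(r)}\Big(\frac{s-s'}{\theta_k}\Big)\eta_k(s')\,dW(s'),\qquad 0\le r\le q,\ s\le\zeta.\tag{19}$$

**Step 3: Size and cost of the perturbation.** For a process $F$, put
$$\mathcal I(F)=\mathbb E\int_{s_0}^\zeta e^{(s-s_0)/h}|F(s)|^2\,ds.$$
Extend the right side of (19) to all $s\ge s_0$ by setting $\eta_k=0$ after $\zeta$. The functions $e^xR^{(r)}(x)^2$ are bounded and integrable on $[0,\infty)$, and $\theta_k\le h$. The Itô isometry therefore gives
$$\mathcal I(D_k^{(r)})\le C\theta_k^{2(q-r)+1}\,\mathcal I(\eta_k),\tag{20}$$
$$\mathbb E\big[1_{\{\zeta\ge s\}}|D_k^{(r)}(s)|^2\big]\le C\theta_k^{2(q-r)}e^{-(s-s_0)/h}\,\mathcal I(\eta_k).\tag{21}$$

Let
$$m_j=\sum_{k:\,j(k)\le j}\mathcal I(\Delta_k).$$
These numbers are finite, and $m_{J+1}=m_J$. If $k'\le2k$, then $j(k')\le j(k)+1$. Thus (17) gives
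$$\mathcal I(\eta_k)\le Cm_{j(k)+1}.\tag{22}$$
Since $\mathcal I(\psi_{k_*})\le Ca^2h^{2\nu+1}=Ca^2\delta_J$, (20) and (22) imply
$$m_J\le Ca^2\delta_J+Ch^{2\nu}m_J.$$
Hence $m_J\le Ca^2\delta_J$ for large $A$.

For $j<J$, the indices contributing to $m_j$ have $\psi_k=0$ and $\theta_k\le\delta_{j+1}$. Therefore $m_j\le C\delta_{j+1}^{2\nu}m_{j+1}$. As $\delta_{j+1}^{2\nu+1}=\delta_j$, downward induction gives
$$m_j\le Ca^2\delta_j,\qquad 0\le j\le J+1.\tag{23}$$

We also have $\mathcal I(\psi_{k_*}^{(q+1)})\le Ca^2$. By (20), (22) and (23),
$$\mathcal I(v_k)\le Ca^2+C\theta_k^{-1}m_{j(k)+1}\le Ca^2.$$
The terms in $u$ that involve $\beta$ are bounded, and they act for a time at most $s_1-s_0\to0$. By (4),
$$\mathrm{TV}(\text{law of }\tilde X,\ \text{law of }X)\le Ca+o(1).\tag{24}$$

**Step 4: Effect on the data and on the target.** Let
$$\Omega_a=\Omega_0\cap\{\zeta=s_1\}\cap\{|\tilde{\mathbf X}(s_1)-\mathbf X(s_1)|\le1/A\}.$$
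The probability that $\mathbf X$ moves by $1/(4K)$ during $[s_0,s_1]$ tends to zero. By (24), the corresponding probability for $\tilde{\mathbf X}$ is at most $Ca+o(1)$.

At time $s_1$, all $\psi_k$ vanish with their derivatives, and the right side of (21) is at most $Ce^{-1/\sqrt h}$. This is smaller than any power of $1/A$. On the compact sets considered, the state is a Lipschitz function of $\Psi(X)$ and its first $q$ time derivatives. Markov's inequality now gives
$$\mathbb P(\Omega_0\setminus\Omega_a)\le Ca+o(1).\tag{25}$$

On $\Omega_a$, the difference $\tilde X-X$ is zero before $s_0$, and after $s_1$ it is a polynomial of size $O(1/A)$. All intensities, mixing proportions and normalizing constants of the two mixtures are bounded above and away from zero on this event. Since $\delta_0=1/A$, (23) gives
$$\mathbb E\big[1_{\Omega_a}\big(|\tilde\Lambda-\Lambda|^2+\|\tilde p_1-p_1\|_2^2\big)\big]\le\frac{Ca^2}A+\frac C{A^2},$$
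$$\mathbb E\Big[1_{\Omega_a}\sum_g\|\tilde y_g-y_g\|_2^2\Big]\le Ca^2\delta_J+\frac C{A^2}.$$

In the pooled case, (1) gives $\mathsf H^2(Q_{\tilde X},Q_X)\le CA\|\tilde p_1-p_1\|_2^2$ on $\Omega_a$.

In the unpooled case, process $i$ has a Poisson($\alpha_i$) number $n_i$ of events under both mixtures. Given $n_i$, their joint density is $\sum_g\tau_g\lambda_g^{\otimes n_i}$, which equals $p_1$ if $n_i=1$. If $n_i\ge2$, revealing the label and using subadditivity bounds the squared Hellinger distance by $Cn_i\sum_g\|\tilde y_g-y_g\|_2^2$. Since $\mathbb E[n_i1_{\{n_i\ge2\}}]\le\alpha_i^2$, we have on $\Omega_a$
$$\mathsf H^2(Q_{\tilde X},Q_X)\le CA\|\tilde p_1-p_1\|_2^2+CA_2\sum_g\|\tilde y_g-y_g\|_2^2.$$
Condition (11) says that $A_2\delta_J$ is bounded. In both cases, therefore,
$$\mathbb E\big[1_{\Omega_a}\mathrm{TV}(Q_{\tilde X},Q_X)\big]\le Ca+o(1).\tag{26}$$

Finally, (21)–(23) give $\mathbb E[1_{\Omega_a}D_{k_*}(t)^2]\le Ch^{2q}\delta_J=Ch^{4\nu}$. As $A^{-1/2}=o(h^\nu)$, we have on $\Omega_a$
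$$\tilde p_{k_*}(t)=\frac{P_{k_*}(t)+ah^\nu+D_{k_*}(t)}{\tilde\Lambda^{k_*}}=p_{k_*}(t)+\frac{ah^\nu}{\Lambda^{k_*}}+o_P(h^\nu).\tag{27}$$

**Step 5: Conclusion.** Let $\mathcal S(X)$ be the set of data for which $|\check p_{k_*}-p_{k_*}(t)|\le c_Ah^\nu$. The probability to be bounded is $\pi_A=\mathbb E\,Q_X(\mathcal S(X))$.

Fix an integer $n$. From the same $X$, construct $\tilde X^1,\dots,\tilde X^n$ with amplitudes $a/n,2a/n,\dots,a$. By (27), their targets are separated by a fixed multiple of $h^\nu$, up to $o_P(h^\nu)$. Since $c_A\to0$, (25) provides an event $\Omega_*\subset\bigcap_i\Omega_{ia/n}$ of probability at least $1-\varepsilon-Cna-o(1)$ on which the sets $\mathcal S(\tilde X^i)$ are disjoint. On this event,
$$\sum_iQ_{\tilde X^i}(\mathcal S(\tilde X^i))\le1+\sum_i\mathrm{TV}(Q_{\tilde X^i},Q_X).$$
By (24), each term on the left has unrestricted expectation at least $\pi_A-Ca-o(1)$. Taking expectations over $\Omega_*$ and using (26), we obtain
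$$\limsup_{A\to\infty}\pi_A\le\frac1n+\varepsilon+Cna.$$
Letting $a\to0$, then $n\to\infty$, and then $\varepsilon\to0$ proves the first statement.

If $|\check{\mathbf y}-\mathbf y(t)|\le c_Ar_G\le1$, then the $G$th power sum of $\check{\mathbf y}$ is within $C(1+p_1(t))^{G-1}c_Ar_G$ of $p_G(t)$. This is at most $\sqrt{c_A}\,r_G$ with probability tending to one. The second statement thus follows from the first with $k_*=G$. ∎

## Appendix D: Proof of Proposition 3.4

**Upper bound.** Compute $\hat G$ at $t=1/2$. By Proposition 3.2, we may assume that $\hat G=G$. Let $\hat y$ minimize
$$\max_{k\le G}\ \max_{t\in\mathcal T}\Big|\sum_g\hat y_g(t)^k-\hat p_k(t)\Big|,\qquad \mathcal T=\{i/\lceil A\rceil:0\le i\le\lceil A\rceil\},$$
over the compact set of nonnegative functions with Hölder $C^{1,1/4}$ norm at most $\log A$. Since $q\ge1$, the true curves belong to this set with probability tending to one.

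It suffices to consider small $\varepsilon$, so that $\eta=r_GA^{\varepsilon/2}$ tends to zero polynomially. Apply (16) with a high moment, a union bound over $\mathcal T$, and Lemma A.1. The Hölder bound controls the variation between grid points. With probability tending to one,
$$\max_{k\le G}\ \sup_t\Big|\sum_g\hat y_g(t)^k-p_k(t)\Big|\le\eta.\tag{28}$$

The rest of the argument is deterministic. Fix curves $y$ as in Lemma A.2, and allow constants to depend on them. By (28) and Newton's identities, the polynomials $\prod_g(z-\hat y_g(t))$ and $\prod_g(z-y_g(t))$ differ by $O(\eta)$ on bounded sets.

Let $\kappa(t)$ be the distance from $t$ to the nearest meeting time, or $1$ if there is none. The values $y_g(t)$ are at least $c\kappa(t)$ apart, and each has at most one other within distance $c$. Apply Rouché's theorem on circles of radius $C_1\eta/\kappa(t)$ around them. For suitable $C_1$ and $C_2$, and whenever $\kappa(t)\ge C_2\sqrt\eta$, there is a unique permutation $\pi_t$ with
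$$|\hat y_g(t)-y_{\pi_t(g)}(t)|\le C_1\eta/\kappa(t)\quad\text{for all }g.\tag{29}$$
By continuity, $\pi_t$ is constant on each interval where it is defined.

Let $\pi_-$ and $\pi_+$ be the permutations on the two sides of a meeting time $t_*$. At the four times $t_*\pm\eta^{1/4}$ and $t_*\pm2\eta^{1/4}$, the error in (29) is $O(\eta^{3/4})$. The values and the difference quotient of $\hat y_g$ on either side are therefore within $o(1)$ of the value and slope of $y_{\pi_\pm(g)}$ at $t_*$. By the Hölder bound, the two sides differ by $O(\eta^{1/16}\log A)=o(1)$. Lemma A.2 then forces $\pi_-=\pi_+$ for large $A$.

Thus one permutation serves throughout. Integrating (29) gives $O(\eta\log(1/\eta))$. The remaining intervals have total length $O(\sqrt\eta)$, and the derivative bound makes the error on them $O(\sqrt\eta\log A)$. Hence $\rho(\hat y,y)=O_P(\eta\log A)$, which proves the upper bound.

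**Lower bound.** Sorting does not increase $\ell^1$ distances. If $\rho(\check y,y)\le c_Ar_G$, the ordered values of $\check y$ are therefore within $2c_Ar_G$ of $\mathbf y(t)$ on a set of times of measure at least $1/2$. Consequently,
$$\mathbb P(\rho(\check y,y)\le c_Ar_G)\le2\int_0^1\mathbb P\big(|\check{\mathbf y}(t)-\mathbf y(t)|\le2c_Ar_G\big)\,dt.$$
The right side tends to zero by Proposition 3.3 and dominated convergence. ∎
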